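# The Star Clustering Algorithm under Random Arrival Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many stars are broken while a star cover is maintained for an arbitrary graph whose $n$ vertices are inserted in uniformly random order. Suppose the graph has independence number at most $k$, so that no cover has more than $k$ stars. If ties are resolved by a fixed order, the expected number of broken stars is $O(2^k\sqrt{n\log n})$. For the on-line star algorithm of Aslam, Pelekhov and Rus, whose cover depends on its history, it is at most $\sqrt n\,(\log n)^{O(k)}$. For $3\le k\le\frac12\log_2n$, we construct such a graph on which every algorithm breaks $\Omega(2^k\sqrt{n\log n/k})$ stars in expectation. With no bound on $k$, a random order does not prevent thrashing: some graphs force $\Omega(n^2)$ broken stars, and the on-line algorithm takes $\Omega(n^3)$ expected time on them.

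## 1 Introduction

A system that organizes a growing document collection should rarely have to withdraw a cluster that it has already shown to its users. The star algorithm of Aslam, Pelekhov and Rus [1] organizes a collection by a *star cover* of its thresholded similarity graph. This is an independent set of *centers* such that every other vertex is adjacent to a center of equal or higher degree. An insertion may force a center to be demoted, and we then say that its star is *broken*.

It is noted in [1] that some graphs and insertion orders make the on-line algorithm thrash. The analysis there takes both the graph and the order to be random, and it allows every star to break at every insertion. Real similarity graphs are far from random, yet inserting 2,000 TREC documents broke only 458 stars. We ask what happens when *the graph is arbitrary and only the order is random*.

Stability has been studied for several related problems. A maximal independent set with no degree condition can be maintained with a constant expected number of changes per update [4]. Approximate metric clusterings can be maintained with few changes [11], and Dong and Yoshida [7] obtain results of this kind in random order from algorithms of low average sensitivity [12]. These methods exploit the freedom to randomize or approximate the solution, whereas a star cover is determined up to ties.

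Choosing the first center resembles the Follow the Leader rule of on-line learning, whose regret is bounded by its number of leader changes [5]. Devroye, Lugosi and Neu [6] obtain $O(\sqrt{n\log N})$ leader changes among $N$ experts perturbed by independent random walks. Later centers raise a different difficulty. Each is chosen among the vertices that the earlier centers leave uncovered, so each change starts a new race below it, and that race may start close to a tie.

We show that the answer is governed by the number of stars. Let the graph have independence number at most $k$. All bounds below are expectations, summed over the $n$ insertions.

* With fixed tie-breaking, $O(2^k\sqrt{n\log n})$ stars are broken (Theorem 3.1). We know of no earlier bound for this setting below the trivial $kn$.
* The on-line algorithm of [1] breaks at most $\sqrt n\,(\log n)^{O(k)}$ stars (Theorem 4.6).
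* For $3\le k\le\frac12\log_2 n$, the first bound is optimal up to a factor $O(\sqrt k)$, even among algorithms that know the order in advance (Theorem 5.1).

Thus for fixed $k\ge3$ the optimal worst-case bound is $\Theta(\sqrt{n\log n})$. For fixed $\delta>0$, the number of broken stars per insertion can be made to vanish when $k\le(\frac12-\delta)\log_2n$, but not when $k=\lfloor\frac12\log_2n\rfloor$. For unrestricted graphs, the on-line algorithm can be as slow as reclustering after every insertion (Theorem 5.2).

## 2 Star Covers of Randomly Ordered Collections

In this section we fix the model and record our basic tool. Let $G=(V,E)$ have $n$ vertices, with $n$ large, and let $L=\ln n$. The letter $C$ and all implied constants are absolute.

The independence number $\alpha(G)$ has a simple meaning in the vector space model with cosine threshold $\sigma$. Documents in a spherical cap of angular radius $\frac12\arccos\sigma$ form a clique. Hence $\alpha(G)\le k$ whenever the collection is covered by $k$ such caps, or "topics". In fixed dimension and for fixed $\sigma<1$, a constant $k$ works for every collection.

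### 2.1 Greedy lists

Let $N[u]$ be the closed neighborhood of $u$. If $X$ is the set of vertices present, put $f_X(u)=|N[u]\cap X|$. We add a dummy element $\bot$ with $N[\bot]=\emptyset$. The *candidates* of $U\subseteq V$ are the elements of $(U\cap X)\cup\{\bot\}$. A *leader* of $U$ is a candidate that maximizes $f_X$. A *greedy list* is a sequence $c_1,c_2,\dots$ in which each $c_j$ is a leader of
$$U_j=V\setminus(N[c_1]\cup\dots\cup N[c_{j-1}]).$$

The non-dummy entries of a greedy list form a star cover of $G[X]$; this is the off-line algorithm of [1]. Conversely, a star cover sorted by nonincreasing degree and padded with $\bot$ is a greedy list. Indeed, each vertex of $U_j\cap X$ equals or is adjacent to some $c_i$ with $i\ge j$ and at least its degree.

We call $(c_1,\dots,c_j)$ the *$j$-prefix*, and we let $K_j$ be the number of insertions that change it. If $\alpha(G)\le k$, then at most $K_1+\dots+K_k$ stars are broken.

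### 2.2 The arrival model

We generate the order by giving the vertices independent exponential arrival times of mean 1. The set $X_t$ present at time $t$ contains each vertex independently with probability $1-e^{-t}$. We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$.

The next fact is a standard device in the analysis of Boolean functions. Kane [10] uses a similar argument for intersections of halfspaces.

**Fact 2.1** *Fix $Y\subseteq V$ and $0<q<1$. Let $X$ contain $V\setminus Y$, and each element of $Y$ independently with probability $q$. Suppose $\varphi(X)\in\{-1,0,1\}^Y$ takes at most $n+1$ values, each with at most $m$ nonzero coordinates. Then*
$$\sum_{v\in Y}\mathrm E[\varphi_v(X+v)-\varphi_v(X-v)]=O\left(\sqrt{\frac{mL}{q(1-q)}}+\frac{L}{q(1-q)}\right).\tag{1}$$
*Moreover, for any map $c$ from sets to $V\cup\{\bot\}$,*
$$\sum_{v\in Y}\Pr[c(X+v)=v]\le 1/q.\tag{2}$$

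**Proof:** Let $x_v$ indicate that $v\in X$. The left side of (1) equals $\mathrm E[\sum_v\varphi_v(X)(x_v-q)]/(q(1-q))$. The inner sum is at most the maximum of $n+1$ fixed centered sums, each of variance at most $mq(1-q)$. By Bernstein's inequality, this maximum has expectation $O(\sqrt{mq(1-q)L}+L)$. The left side of (2) equals $q^{-1}\sum_v\Pr[v\in X,\ c(X)=v]$, and these events are disjoint. □

## 3 The Star Algorithm with Fixed Tie-breaking

In this section each $c_j$ is the first leader of $U_j$ in a fixed order of $V$, so the list is a function of $X$. The idea is that an old vertex can overtake another only when the new vertex is adjacent to the former and not to the latter. Each overtaking therefore contributes $+1$ to the sum in (1). Negative contributions can come only from changes earlier in the list.

**Theorem 3.1** *With fixed tie-breaking, $\mathrm E[K_j]=O(2^j\sqrt{n\log n})$ for every graph and every $j$. If $\alpha(G)\le k$, the expected number of broken stars is $O(2^k\sqrt{n\log n})$.*

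**Proof:** Take $Y=V$, and let $\varphi(X)$ be the indicator vector of $N[c_j(X)]$. Let $\chi_j(v)$ indicate that $X+v$ and $X-v$ have different $j$-prefixes. We claim that
$$\chi_j(v)\le2\chi_{j-1}(v)+\varphi_v(X+v)-\varphi_v(X-v)+\mathbf 1[c_j(X+v)=v].$$
This is clear if $\chi_{j-1}(v)=1$ or $\chi_j(v)=0$. Otherwise $u=c_j(X-v)$ and $u'=c_j(X+v)$ are distinct and are chosen from the same set $U_j$. If $u'=v$, then $\varphi_v(X+v)=1$ and the claim holds. If $u'\ne v$, both are candidates before and after the insertion, and their order is reversed. Then $v\in N[u']\setminus N[u]$, so the $\varphi$ terms contribute 1.

Put $I_j(q)=\sum_v\mathrm E[\chi_j(v)]$, so that $I_0=0$. Fact 2.1 gives
$$I_j(q)\le2I_{j-1}(q)+O\left(\sqrt{\frac{nL}{q(1-q)}}+\frac L{q(1-q)}\right).$$
Conditioning on the arrival time of each vertex shows that $\mathrm E[K_j]=\int_0^1I_j(q)\,dq$. We use the recurrence on $[1/n,1-1/n]$ and the bound $I_j\le n$ elsewhere. This gives $\mathrm E[K_j]=O(2^j(\sqrt{nL}+L^2))$. Summing over $j\le k$ completes the proof. □

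## 4 The On-line Star Algorithm

The on-line algorithm of [1] lets a center keep its place when it is tied. Its cover therefore depends on its history, and the preceding proof does not apply.

Call an algorithm *lazy* if it maintains a star cover without knowledge of future arrivals, and demotes a center only when the new cover contains an adjacent center of strictly higher degree. The algorithm of [1] is lazy however its priority queue resolves ties. Its UPDATE procedure demotes a center only on promoting a neighbor of higher degree, and it never demotes a vertex promoted in the same call [1, Section 4.3]. We fix any random bits of the algorithm in advance.

Suppose that $c_1,\dots,c_j$ is still the start of a greedy list after an insertion. Then a lazy algorithm demotes none of these vertices. Indeed, if $c_1,\dots,c_{i-1}$ survive, all other centers of the new cover lie in $U_i$, so none has higher degree than $c_i$. We always list the new cover so that it begins with the longest such prefix. This gives the following property.

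> **(L)** If an insertion changes the $j$-prefix but not the $(j-1)$-prefix, then the old $c_j$ is no longer a leader of $U_j$.

Each change of the $(j-1)$-prefix may start a close race in $U_j$. Evenly spaced, $\sqrt n$ such races could produce $n^{3/4}$ changes of $c_j$. We rule this out by showing that changes come in bursts: only about $\varepsilon^{-1/2}$ time windows of length $\varepsilon$ contain one.

### 4.1 The margin of a leader

Fix $U$, and let $X$ and $Y$ be as in Fact 2.1, with $q\le9/10$. On $U\cup\{\bot\}$ define the pseudometric
$$d(u,u')=|(N[u]\,\triangle\,N[u'])\cap Y|.$$
We use the padded decomposition theorem [2, 8]. It provides a constant $C_0$ such that, for every $\rho>0$, a pseudometric on at most $n+1$ points has a random partition with two properties. All parts have diameter less than $C_0\rho L$, and each closed ball of radius $\rho$ lies in a single part with probability at least $3/4$.

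Let $\xi$ assign real *offsets* to $U\cup\{\bot\}$, no two of which differ by an integer. The *score* of $u$ is $f_X(u)+\xi(u)$, and $\ell(X)$ is the candidate of highest score. Call $v\in Y$ an *$r$-switch* if either

* $\ell(X+v)=v$, or
* $\ell(X+v)$ and $\ell(X-v)$ are distinct and at distance at most $r$.

**Lemma 4.1** *If $rq\ge1$, the expected number of $r$-switches is $O(L\sqrt{r/q})$.*

**Proof:** Independently of $X$, take a padded decomposition with $\rho=r$, and let $\pi(u)$ be a representative of the part of $u$. Put
$$\varphi_v(X)=\mathbf 1[v\in N[\ell(X)]]-\mathbf 1[v\in N[\pi(\ell(X))]].$$
This vector has at most $C_0rL$ nonzero coordinates in $Y$. Let $\delta_v=\varphi_v(X+v)-\varphi_v(X-v)$.

If $\ell(X+v)=\ell(X-v)$, then $\delta_v=0$. If $\ell(X+v)=v$, then $\delta_v\ge-1$. In the remaining case the first indicator rises from 0 to 1, as in Theorem 3.1. Hence $\delta_v\ge0$, and $\delta_v=1$ when the two maximizers share a part. For an $r$-switch they do so with probability at least $3/4$.

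By (1) and (2), the expected number of $r$-switches is $O(L\sqrt{r/q}+L/q)$. The first term dominates because $rq\ge1$. □

A *rival* is a candidate other than $\ell(X)$ whose score is within 1 of the highest.

**Lemma 4.2** *For $r>0$, the probability that some rival is at distance at least $r$ from $\ell(X)$ is $O(L/\sqrt{rq})$.*

**Proof:** We may assume that $r\le n$ and $rq\ge L^2$. Give $v\in Y$ weight $1/q$ if $v\in X$, and weight $1/(1-q)$ otherwise. Being a switch does not depend on whether $v\in X$. The expected weight of the switches is therefore twice their expected number.

For a pair $(w,u)$, let $R(w,u)\subseteq Y$ consist of the absent vertices of $(N[u]\setminus N[w])\cap Y$ and the present vertices of $(N[w]\setminus N[u])\cap Y$. Its weight has mean $d(w,u)$ and is a sum of independent terms in $[0,9/q]$. By Chernoff's bound, with probability at least $1-n^{-2}$ this weight is at least $d(w,u)/2$ for all pairs at distance at least $r$.

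Let $u$ be a farthest rival of $\ell=\ell(X)$, at distance $D$. Every $v\in R(\ell,u)$ is a $D$-switch. This holds by definition if $v=\ell$. Otherwise, reversing the presence of $v$ puts $u$ ahead of $\ell$, and the new maximizer is either $v$ or a rival in $X$.

Lemma 4.1 and Markov's inequality now show that, outside the exceptional event, $\rho\le D<2\rho$ has probability $O(L\sqrt{\rho/q}/\rho)$. Sum over $\rho=r,2r,4r,\dots$. □

We now remove the offsets and allow a larger gap.

**Lemma 4.3** *Let $g\ge1$ and $r>0$. The probability that $U$ has a leader $u$ and a candidate $u'$ with $d(u,u')\ge r$ and $f_X(u')\ge f_X(u)-g$ is $O(gL^{3/2}/\sqrt{rq})$.*

**Proof:** We choose offsets at random, independently of $X$. Take a padded decomposition with $\rho=r/(C_0L)$, and color each part red or blue by a fair coin. Then uncolor every point whose $\rho$-ball meets two parts. Red and blue points are more than $\rho$ apart.

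Choose $\theta$ uniformly in $[-g-1,g+1]$. Give red points offset 0, blue points offset $\theta$, and uncolored points offset $-2(n+g+1)$. Add to each offset an independent uniform number in $[0,1/4]$.

Fix an $X$ for which $u$ and $u'$ exist. They lie in different parts, so $u$ is red and $u'$ is blue with probability at least $1/8$. In that case the maxima of $f_X$ over the red and the blue candidates differ by at most $g$. With probability $1/(2g+2)$, the shift $\theta$ brings them within $1/2$ of each other. Then $\ell(X)$ has a rival of the other color. By Lemma 4.2, the probability in the statement is at most $16(g+1)\cdot O(L/\sqrt{\rho q})$. □

The closest result we know is the inequality of Belloni, Fang and Shen [3] for the difference of two Gaussian maxima. In our scaling, with $q$ constant, their equal-variance bound has order $g\sqrt{nL}/r$. We need the dependence $1/\sqrt r$ at every scale, which Lemma 4.3 obtains from the 0–1 structure of neighborhoods.

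### 4.2 The lifetime of a leader

Let $\varepsilon$ range over the powers of two in $(1/(2n),1]$. An *$\varepsilon$-window* is an interval $(s,s+\varepsilon]\subseteq(0,\lceil3L\rceil]$ in which $s$ is a multiple of $\varepsilon$. We first show that two vertices that are nearly tied cannot be drifting apart quickly.

**Lemma 4.4** *With probability at least $1-n^{-2}$, the following event $\mathcal G$ holds. Consider any $u,u'\in V\cup\{\bot\}$ and any window $(s,s+\varepsilon]$ with $s\ge\varepsilon$. If $|f(u)-f(u')|\le1$ at some time in the window, then at its end*
$$|f(u)-f(u')|\le C(\sqrt{\varepsilon d_sL}+L),\qquad\text{where } d_s=|(N[u]\,\triangle\,N[u'])\setminus X_s|.$$

**Proof:** The difference $f(u)-f(u')$ is a walk whose steps are a fixed multiset of signs in random order. Let $\mu$ be their mean. Let $i_0$ steps occur by time $s$, and let $m_0$ occur in the window. For suitable constants, the following statements hold simultaneously for all pairs and windows with the required probability.

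* Every block of $m$ consecutive steps sums to within $\lambda\sqrt m$ of $\mu m$, where $\lambda=\Theta(\sqrt L)$. This is Hoeffding's inequality for sampling without replacement [9].
* $m_0=O(\varepsilon d_s+L)$, by Chernoff's bound given $X_s$.
* $m_0=O(i_0+L)$, by Chernoff's bound, since $s\ge\varepsilon$ implies $\mathrm E[m_0]\le\mathrm E[i_0]$.

If $i_0\le L$, then $m_0=O(L)$ and we are done. Otherwise $m_0=O(i_0)$. A near tie after $i\ge i_0$ steps gives $|\mu|\le2\lambda/\sqrt{i_0}$. The remaining steps in the window then move the walk by at most $|\mu|m_0+\lambda\sqrt{m_0}=O(\lambda\sqrt{m_0})$. □

**Lemma 4.5** *Let $(s,s+\varepsilon]$ be a window, and let $a\ge0$ satisfy $\varepsilon\le s-a\le1$. Let $U$ be determined by the history up to time $a$. Let $u$ be a leader of $U$ at time $s$, determined by the history up to time $s$. Given the history up to time $a$, the probability that $\mathcal G$ holds and $u$ ceases to be a leader of $U$ during the window is $O(L^3\sqrt{\varepsilon/(s-a)})$.*

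**Proof:** Put $z=s-a$, $Y=V\setminus X_a$ and $r=L/\varepsilon$. For $t\in[s,s+\varepsilon]$, the set $X_t$ is distributed as in Section 4.1, with $z/2\le q\le9/10$. Define $\ell$ by fixed distinct offsets in $[0,1)$, so that $\ell(X_t)$ is always a leader. There are three cases.

*Case 1: some vertex arriving in the window is an $r$-switch when it arrives.* Each arrival time has density at most 1. By Lemma 4.1, this case has probability $O(\varepsilon L\sqrt{r/z})=O(L^{3/2}\sqrt{\varepsilon/z})$.

*Case 2: $\ell$ changes in the window, but Case 1 fails.* Let its last change be from $u'$ to $u^*=\ell(X_{s+\varepsilon})$. Both were candidates just before the change, so their values of $f$ differed by at most 1 when it occurred. Also $2^ir\le d(u',u^*)<2^{i+1}r$ for one of $O(L)$ integers $i\ge0$. Since $d_s\le d(u',u^*)$, on $\mathcal G$ their gap at time $s+\varepsilon$ is $O(2^{i/2}L)$. By Lemma 4.3, such a pair exists with probability $O(L^2\sqrt{\varepsilon/z})$ for each $i$.

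*Case 3: $\ell$ stays equal to $u^*=\ell(X_s)$.* Since $u$ and $u^*$ are tied at time $s$, a vertex of $N[u^*]\setminus N[u]$ must arrive in the window. By Lemma 4.3, this has probability at most
$$\mathrm E[\min(1,\varepsilon\,d(u,u^*))]=\varepsilon\int_0^{1/\varepsilon}\Pr[d(u,u^*)\ge\rho]\,d\rho=O(L^{3/2}\sqrt{\varepsilon/z}).\qquad\square$$

### 4.3 Expected number of broken stars

**Theorem 4.6** *For every lazy algorithm, every graph and every $j\ge1$, $\mathrm E[K_j]\le\sqrt n\,(C\log n)^{4j+2}$. If $\alpha(G)\le k$, the expected number of broken stars is at most $\sqrt n\,(C\log n)^{4k+2}$.*

**Proof:** Fix an integer $b$ with $0\le b<\lceil3L\rceil$. Let $M_j(\varepsilon)$ be one plus the expected number of $\varepsilon$-windows in $(b,b+1]$ in which the $j$-prefix changes. We prove by induction on $j$ that
$$M_j(\varepsilon)\le(CL^4)^j/\sqrt\varepsilon\quad\text{for all }\varepsilon.\tag{3}$$
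This holds for $j=0$, since $M_0=1$.

*Mark* a window in $(b,b+1]$ if the $(j-1)$-prefix changes in it. For each length $\eta$, also count $(b-\eta,b]$ as a marked window. The expected number of marked $\eta$-windows is then $M_{j-1}(\eta)$.

Consider an unmarked window $(s,s+\varepsilon]$ in which the $j$-prefix changes. Let $t_0$ be the last time in $(b,s]$ at which the $(j-1)$-prefix changed, or let $t_0=b$ if there is none. There are at most five windows with $s-t_0\le4\varepsilon$ for each marked $\varepsilon$-window.

If $s-t_0>4\varepsilon$, choose the power of two $\eta$ with $2\eta<s-t_0\le4\eta$. Then $\varepsilon<\eta<1$. Let $a$ be the right end of the marked $\eta$-window containing $t_0$. We have $\eta<s-a\le\min(4\eta,1)$, and $U_j$ is constant on $[a,s+\varepsilon]$. By (L), the entry $c_j$ held at time $s$ ceases to be a leader of this set during the window.

Now fix $\eta$, $a$ and $s$. Whether the $\eta$-window ending at $a$ is marked is known at time $a$. Apply Lemma 4.5 with $U$ equal to the set $U_j$ at time $a$. Take $u$ to be the entry $c_j$ at time $s$ if that is a leader of $U$, and any leader otherwise. For each $\eta$ and $a$ there are at most $3\eta/\varepsilon$ values of $s$, and each contributes probability $O(L^3\sqrt{\varepsilon/\eta})$. The failure of $\mathcal G$ adds at most 1 to the expected count. Hence
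$$M_j(\varepsilon)\le7M_{j-1}(\varepsilon)+O(L^3)\sum_{\eta>\varepsilon}M_{j-1}(\eta)\sqrt{\eta/\varepsilon}.$$
The sum has $O(L)$ terms, so (3) follows.

Finally, take the smallest $\varepsilon$, which lies in $(1/(2n),1/n]$. With probability $1-O(n^{-2})$, all vertices arrive by time $\lceil3L\rceil$ and each $\varepsilon$-window contains $O(L)$ arrivals. Summing (3) over $b$ gives $\mathrm E[K_j]=O(L^2(CL^4)^j\sqrt n)$. Summing over $j\le k$ and enlarging $C$ gives the second claim. □

## 5 Collections that Force Many Broken Stars

In this section we show that the doubling in Theorem 3.1 can occur. The idea is to make the greedy list carry out a binary search for the position of a random walk. A search of depth $h$ has about $2^h$ thresholds, and the walk crosses each of them about $\sqrt n$ times.

Our graphs occur in the vector space model, because every graph does, for any $0<\sigma<1$. Give each document weight $\sqrt\gamma$ on a common word and weight $\sqrt{(1-\gamma)/n}$ on one word for each incident edge. Complete it to a unit vector with a private word. The similarities are then $\gamma$ for non-edges and $\gamma+(1-\gamma)/n$ for edges, and we take $\gamma$ slightly below $\sigma$.

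### 5.1 A binary search graph

The construction runs $p$ searches of depth $h$ in parallel, with an integer spacing $b$. Let $m=\lfloor n/100\rfloor$. A binary string $y$ with $|y|<h$ addresses a dyadic subinterval of $[0,b2^h]$, where 1 denotes the right half. Let $\theta_y$ be the midpoint of that subinterval. The graph has three parts.

1. **A clique $Q$.** For each $i\le p$ it contains sets $A_i$ and $B_i$ of size $\lfloor m/p\rfloor$, and an ordered *ruler* $P_i$ of size $b2^h$. It also contains sets $F_1,\dots,F_h$ of size $\lfloor m/h\rfloor$.

2. **Tree vertices.** A *node* of depth $j\in\{1,\dots,h\}$ is a tuple $w=(w_1,\dots,w_p)$ of binary strings of length $j$. Its ancestors are its coordinatewise prefixes. Each node has a class $T_w$ of vertices. Two tree vertices are adjacent unless the node of one is a proper ancestor of the node of the other. A vertex of $T_w$ is joined to $F_j\cup\dots\cup F_h$. For each $i$, it is joined to $A_i$ if $w_i=y1$, and to $B_i$ and the first $\theta_y$ vertices of $P_i$ if $w_i=y0$.

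3. **A clique $H\cup Z$** on the remaining vertices, where $|H|=\lceil\sqrt n\rceil$ and $H$ is completely joined to $Q$.

An independent set meets the tree in a chain of nodes, so $\alpha(G)\le h+2$. We will always have $p,h=O(L)$, and $O(\sqrt n)$ tree and ruler vertices.

Call $X$ *typical* if it meets $H$ and, for some $q\in[1/2,9/10]$, it contains a fraction $q$ of each of the sets $A_i,B_i,F_j,Z$, up to $n^{2/3}$ vertices. With probability $1-\exp(-n^{\Omega(1)})$, the set $X_t$ is typical for all $t\in[1,2]$.

Suppose that $X$ is typical, or is a typical set with two vertices added. Every greedy list starts in $H$, and this leaves only the tree uncovered. A tree vertex of depth $j$ has degree $qm+(h-j+1)qm/h+O(n^{2/3}L)$, so shallower vertices have higher degree. The list therefore descends the tree, taking a child of highest degree at each step, as long as the classes of the children meet $X$.

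Let $S_i=|A_i\cap X|-|B_i\cap X|$. Let the *mark* $\Psi_{i,y}$ count the present vertices among the first $\theta_y$ of $P_i$. Let $e_w$ count the present vertices in proper descendants of $w$. If siblings $w$ and $w'$ differ only in that $w_i=y1$ and $w'_i=y0$, then
$$f_X(T_w)-f_X(T_{w'})=S_i-(\Psi_{i,y}+e_w-e_{w'}),\tag{4}$$
where $f_X(T_w)$ is the common value of $f_X$ on $T_w$.

### 5.2 Covers with few stars

**Theorem 5.1** *For $3\le k\le\frac12\log_2n$, there is a graph with $\alpha(G)\le k$ on which every algorithm that maintains a star cover breaks $\Omega(2^k\sqrt{n\log n/k})$ stars in expectation. This holds even if the algorithm knows the arrival order.*

**Proof:** Let $h=k-2$. We use one search when $h$ is large and several when it is small.

*Case 1: $h>\frac1{100}\log_2n$.* Here it suffices to prove the bound $\Omega(2^h\sqrt n)$. Take $p=1$, let $b$ be a large constant, and give a node of depth $j$ a class of size $b(h-j+1)$. We drop the index of the search and put $\Phi_y=\Psi_y+e_{y1}-e_{y0}$. By (4), the search moves from $y$ to $y1$ if $S>\Phi_y$, and to $y0$ if $S<\Phi_y$.

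Call a string $y$ of length $h-1$ *live* if

* for every prefix $y'$ of $y$, including the empty string and $y$ itself, both $T_{y'0}$ and $T_{y'1}$ meet $X$; and
* for every proper prefix $y'$, the difference $\Phi_y-\Phi_{y'}$ has absolute value at least 2 and the sign of $\theta_y-\theta_{y'}$.

Fix $t\in[1,2]$, let $q=1-e^{-t}$, and choose $y$ uniformly. Let $y'$ be its prefix of length $h-1-i$. The first condition fails at $y'$ with probability at most $2\cdot2^{-b(i+1)}$.

For $i\ge1$ we have $\theta_y-\theta_{y'}=b\nu$, where $\nu$ is uniform among the odd integers in $(-2^i,2^i)$. Given $y$, the difference $\Phi_y-\Phi_{y'}$ has mean $qb\nu$, by symmetry of the tree. It is a combination of $O(b2^i)$ independent indicators with bounded coefficients, so its mean absolute deviation is $O(\sqrt{b2^i})$. By Markov's inequality, the second condition fails at $y'$ with probability $O(\sqrt{2^i/b}/|\nu|)$. Averaging over $\nu$ gives $O(i2^{-i/2}/\sqrt b)$. Summing over $i$, we find that for large $b$ at least $2^{h-2}$ strings are live in expectation.

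Call a typical set *critical* if $S=\Phi_y+1$ for some live $y$. Distinct live strings have distinct values of $\Phi$, since these lie on opposite sides of the value at their longest common prefix. The variable $S$ is independent of the tree and the ruler, and $|\Phi_y|=O(\sqrt n)$. The local limit theorem therefore gives
$$\Pr[X_t\text{ is critical}]=\Omega(2^h/\sqrt n).$$
The process leaves a typical set at rate $\Omega(n)$. Integrating over $t\in[1,2]$, we see that it visits $\Omega(2^h\sqrt n)$ critical sets in expectation.

From a critical set, the next two arrivals both lie in $B$ with constant probability. Every cover has a center in $T_{y1}$ before these arrivals, and none does afterwards. Each broken star is counted at most twice, so the bound follows.

*Case 2: $h\le\frac1{100}\log_2n$.* Take $p=\lfloor\log_2n/(100h)\rfloor$, $b=\lfloor n^{1/10}\rfloor$, and classes of size $\lfloor n^{1/100}\rfloor$. The tree has at most $\beta=2n^{1/50}$ vertices. Consider $\lfloor n/p\rfloor$ disjoint intervals of length $p/n$ in $[1,2]$.

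Call an interval *quiet* if three conditions hold: every class meets $X$ at its start, the marks of each ruler are then at least $b/4$ apart, and no tree or ruler vertex arrives during it. An interval is quiet with probability $1-o(1)$.

Call search $i$ *clear* if $S_i$ stays more than $10\beta$ from all its marks throughout the interval. The chance that $S_i$ starts within $11\beta$ of a mark is $O(2^h\beta\sqrt{p/n})$. The chance that it makes more than $\beta$ steps is $\exp(-n^{\Omega(1)})$. So all searches are clear with probability $1-o(1)$.

Fix $i$ and a string $y$ of length $h-1$. Condition on the arrival times outside $A_i\cup B_i$, and suppose that the interval is quiet and all other searches are clear. In (4) we have $|e_w-e_{w'}|\le\beta$. Hence, for typical sets, each other coordinate of the descent follows one fixed path throughout the interval. While $|S_i-\Psi_{i,y}|\le\beta+1$, coordinate $i$ follows $y$ for $h-1$ steps. Its last step compares $S_i$ with an integer $\Phi$, which is fixed by the conditioning and lies within $\beta$ of $\Psi_{i,y}$.

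With probability $\Omega(\sqrt{p/n})$, the interval starts with $S_i=\Phi+1$, and exactly two vertices of $A_i\cup B_i$ arrive in it, both from $B_i$. Unless typicality fails, this breaks a star. The events just described, including the conditions on the other searches, are disjoint for different pairs $(i,y)$. The expected number of broken stars is therefore
$$\Omega\left(\frac np\cdot p2^{h}\cdot\sqrt{\frac pn}\right)=\Omega(2^h\sqrt{np})=\Omega\left(2^k\sqrt{n\log n/k}\right).\qquad\square$$

### 5.3 Thrashing in random order

At depth $\frac12\log_2n$ the last decision of the search changes a linear number of times. We can make a linear number of stars depend on that decision.

**Theorem 5.2** *There is a graph on which every algorithm that maintains a star cover breaks $\Omega(n^2)$ stars in expectation under a random arrival order. On this graph the on-line star algorithm takes $\Omega(n^3)$ expected time.*

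**Proof:** Start from Case 1 above, with $h=\lfloor\frac12\log_2n\rfloor$. Remove from $Z$ a set $J$ of $\lfloor m/4\rfloor$ vertices and one further vertex $z$, and delete their edges. Choose a subset $Z'$ of the rest of $Z$, of size $\lfloor m/4\rfloor$. Join $J$ completely to $Z'$. Join $z$ to $J$, to $Z'$, and to every class $T_{y1}$ of depth $h$. Add $J$ and $Z'$ to the sets in the definition of typicality.

In a typical set, the vertices of $J$ have degree $(1+o(1))qm/4$, and $z$ has degree $(1+o(1))qm/2$. Both are below the degree of every tree vertex. The list thus still starts in $H$ and then descends the tree.

Require a critical set to contain $z$, which costs a factor of at most 2 in probability. The presence of $z$ lowers $\Phi_y$ by 1 when $|y|=h-1$. For large $b$, this does not affect the estimates for live strings. Hence there are $\Omega(2^h\sqrt n)=\Omega(n)$ occasions, in expectation, on which two arrivals move the last tree center from some $T_{y1}$ to $T_{y0}$.

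Before such a move, $z$ is covered and every present vertex of $J$ is a center. After it, $z$ is a center and no vertex of $J$ is. Each occasion therefore breaks $\Omega(n)$ stars, each of degree $\Omega(n)$. The UPDATE procedure of [1] scans the adjacency list of every center that it demotes, which gives the time bound. □

Running the off-line algorithm after every insertion takes $O(n^3)$ time in total. On this graph the on-line algorithm is therefore no faster asymptotically.

## 6 Conclusion

We have shown that a random insertion order is enough to make star clustering stable when the collection has few topics, however those topics overlap. For bounded independence number, about $\sqrt n$ stars are broken in all. Each further star can double this number, and a descent through $\frac12\log_2n$ stars is enough to bring back worst-case thrashing.

Two gaps remain. Theorems 3.1 and 5.1 differ by a factor $\sqrt k$. We also do not know whether the factor $(\log n)^{O(k)}$ in Theorem 4.6 can be reduced to $2^{O(k)}\sqrt{\log n}$, or whether keeping tied centers can be worse than resolving ties by a fixed order.
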